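\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newenvironment{Proof}{\noindent{\bf Proof.\/}}{\hfill $\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\zb}{\bar{\mathbf{z}}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\LARGE \bf How Slowly the Smoothing May Vanish in\\ Gradient-Free Distributed Optimization}
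\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-free methods for non-smooth convex problems are known to converge to a minimizer when the products of the step-size $\alpha_k$ and the smoothing radius $\beta_k$ are summable. This paper determines how far that condition can be relaxed for the distributed projected pseudo-gradient method of Pang and Hu. The costs are convex and Lipschitz, the step-size is square-summable but not summable, and the radius decreases to zero. The surplus parameter is small, and the finite-difference increments are summable against the step-size. In every dimension $n\geq2$, the method converges almost surely on all problems if and only if $\beta_k(\alpha_0+\cdots+\alpha_k)$ is bounded. This is strictly weaker than summability. Whenever it fails, we construct a problem on which every point of a prescribed compact convex solution set with empty interior is a cluster point of each agent's averaged output. For costs with $\nu$-H\"older gradient, $0<\nu\leq1$, the exact condition is instead $\sum_k\alpha_k\beta_k^{1+\nu}<\infty$.
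\end{abstract}

\section{Introduction}
When the agents of a network can measure their costs but cannot differentiate them, a common remedy is to take a difference of two values along a random direction \cite{Nesterov,Duchi,Shamir}. The mean of such an estimate is the gradient of a smoothed cost, so the smoothing radius $\beta_k$ has to vanish if the original problem is to be solved. A small radius, however, calls for precise measurements at nearby points. It is therefore natural to ask how slowly the radius may decrease.

Pang and Hu \cite{PangHu} combined the doubly randomized estimate of Duchi \textit{et al.} \cite{Duchi} with the surplus method for directed graphs \cite{Cai,Xi}. Their theorem on function values asks only that the radius tend to zero. Their theorem on convergence to a single minimizer asks for
\begin{equation}\label{eq:old}
\sum_{k=0}^\infty\alpha_k\beta_k<\infty,
\end{equation}
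where $\alpha_k$ is the step-size. Rando \textit{et al.} \cite{Rando} later used the same condition for a centralized method, and we know of no weaker one that covers all Lipschitz convex costs. There are two reasons to expect \eqref{eq:old} to be sharp. First, the smoothed gradient is an $O(\beta_k)$-subgradient, and \eqref{eq:old} is the standard requirement for approximate subgradient methods \cite{Kiwiel}. It cannot be relaxed for arbitrary errors of that size (Section~\ref{sec:examples}). Second, for a fixed penalty with a vanishing weight, summability of the same kind separates the regime in which the penalty selects a minimizer from the regime in which it does not \cite{Cabot}. Non-convergence has been studied for deterministic methods and central paths \cite{Bolte} and for probabilistic direct search \cite{Huang}, but those works do not concern the smoothing radius.

In this paper, we show that \eqref{eq:old} is not sharp and find the condition that is. The contributions, all under Assumptions~\ref{as:graph}--\ref{as:par} below, are the following.
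\begin{enumerate}
\item The iterates and the averaged outputs converge almost surely to a common minimizer whenever
\begin{equation}\label{eq:new}
\sup_{k\geq0}\beta_kS_k<\infty,\qquad S_k=\sum_{\ell=0}^k\alpha_\ell .
\end{equation}
Since $\beta_k$ is non-increasing, \eqref{eq:old} implies \eqref{eq:new}. The schedule $\beta_k=1/S_k$ satisfies \eqref{eq:new} and always violates \eqref{eq:old}.
\item For $n\geq2$, no further relaxation is possible. For every schedule violating \eqref{eq:new}, and on every network, there is a problem on which the outputs approach the solution set and cluster at all of its points. This set can be any compact convex set with empty interior.
\item For $n\geq2$ and costs with $\nu$-H\"older gradient, $0<\nu\leq1$, the exact condition is $\sum_k\alpha_k\beta_k^{1+\nu}<\infty$. The answer for non-smooth costs is thus not obtained by setting $\nu=0$.
\end{enumerate}

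The main device is a running average of the pairs (iterate, radius), weighted so that the averaged radius follows a prescribed schedule. It builds on three earlier ideas. Convexity in the smoothing parameter is used in deterministic smoothing \cite{TranDinh}. Comparison points that mix a minimizer with past iterates are used in last-iterate analysis \cite{Zamani}. Subtracting the Lyapunov functions of two minimizers is an Opial-type argument, used recently in \cite{Jang}. The counterexamples follow the classical gliding hump pattern.

Sections~\ref{sec:problem} and \ref{sec:algorithm} describe the problem and the algorithm. Section~\ref{sec:analysis} proves the results, Section~\ref{sec:examples} discusses examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}
Agents $i\in\mathcal V=\{1,\ldots,N\}$, $N\geq1$, communicate over a directed graph in order to solve
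\begin{equation}\label{eq:problem}
\min_{\x\in\X}f(\x)=\sum_{i=1}^Nf_i(\x),
\end{equation}
where $\X\subseteq\R^n$ is closed and convex. The solution set $\X^\star$ is non-empty, and the optimal value is $f^\star$. Norms are Euclidean, and $\mathcal P_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$.

\begin{Assumption}\label{as:graph}
The graph is strongly connected. The weighting matrices $A_r$ and $A_c$ are row stochastic and column stochastic, respectively, with positive entries on the edges and on the diagonal.
\end{Assumption}
\begin{Assumption}\label{as:cost}
Each $f_i$ is convex and $\hat D$-Lipschitz on $\R^n$.
\end{Assumption}

The Lipschitz bound is imposed on all of $\R^n$ because measurements may be taken outside $\X$.

\section{Algorithm}\label{sec:algorithm}
From deterministic initial values $\xh^i_0=\x^i_0\in\X$ and $\y^i_0\in\R^n$, the method of \cite{PangHu} performs
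\begin{subequations}\label{eq:alg}
\begin{align}
\x^i_{k+1}&=\mathcal P_\X\Big[\sum_j[A_r]_{ij}\x^j_k+\epsilon\y^i_k-\alpha_k\g^i_k\Big],\label{eq:algx}\\
\y^i_{k+1}&=\x^i_k-\sum_j[A_r]_{ij}\x^j_k+\sum_j[A_c]_{ij}\y^j_k-\epsilon\y^i_k,\\
\xh^i_{k+1}&=\frac1{S_{k+1}}\sum_{\ell=0}^{k+1}\alpha_\ell\x^i_\ell,
\end{align}
\end{subequations}
with the pseudo-gradient
\begin{equation}\label{eq:oracle}
\g^i_k=\frac{f_i(\x^i_k+\beta_{1,k}\xi^i_{1,k}+\beta_{2,k}\xi^i_{2,k})-f_i(\x^i_k+\beta_{1,k}\xi^i_{1,k})}{\beta_{2,k}}\,\xi^i_{2,k}.
\end{equation}
We call $\beta_k=\beta_{1,k}$ the smoothing radius.

\begin{Assumption}\label{as:random}
All the random vectors are independent, and their laws follow one of the three choices in \cite[Assumption F]{Duchi}: (a) both are standard normal; (b) both are uniform on the ball of radius $\sqrt{n+2}$; (c) $\xi^i_{1,k}$ is uniform on that ball and $\xi^i_{2,k}$ is uniform on the sphere of radius $\sqrt n$.
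\end{Assumption}
\begin{Assumption}\label{as:par}
The sequences $\alpha_k,\beta_k,\beta_{2,k}$ are positive and deterministic, $\beta_k$ is non-increasing with limit $0$, and
\[
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\alpha_k\beta_{2,k}<\infty.
\]
Moreover $0<\epsilon\leq\epsilon_0$, where $\epsilon_0=\epsilon_0(A_r,A_c)$ is given by Lemma~\ref{lem:consensus}.
\end{Assumption}

The condition on $\beta_{2,k}$ follows from the condition $\sum_k\beta_{2,k}/\beta_{1,k}<\infty$ of \cite{PangHu}. The range of $\epsilon$ in \cite{PangHu} is defined through constants that themselves depend on $\epsilon$. We do not use that range, and prove the consensus estimate directly, without optimizing $\epsilon_0$.

We say that the algorithm \emph{converges exactly} if, almost surely (a.s.), all the sequences $\x^i_k$ and $\xh^i_k$, $i\in\mathcal V$, converge to one and the same, possibly random, point of $\X^\star$.

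\section{Convergence Analysis}\label{sec:analysis}
Subsection~\ref{sub:aux} reduces the network to a one-step inequality. Subsection~\ref{sub:main} derives both the convergence theorem and the counterexamples from it.

\subsection{Auxiliary Lemmas}\label{sub:aux}
Assumptions~\ref{as:graph}--\ref{as:par} are in force throughout. Let $\mathcal F_k$ be generated by the random vectors drawn before step $k$, and write $\E_k=\E[\,\cdot\,|\mathcal F_k]$. In this subsection, $C$ denotes constants that do not depend on $k$ and depend on the costs only through $\hat D$.

Let $\xi$ have the law of $\xi^i_{1,k}$, and define
\[
F(\x,\beta)=\frac1N\big(\E f(\x+\beta\xi)-f^\star\big),\qquad\beta\geq0.
\]
This function is \emph{jointly} convex in $(\x,\beta)$. By Jensen's inequality and Assumption~\ref{as:cost},
\begin{equation}\label{eq:F}
F(\x,0)\leq F(\x,\beta)\leq F(\x,0)+\hat D\sqrt n\,\beta.
\end{equation}
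In particular, $F(\x,\beta)\geq0$ for $\x\in\X$.

\begin{Lemma}\label{lem:mean}
We have $\E_k\|\g^i_k\|^2\leq C$ and $\E_k\g^i_k=\nabla f_{i,k}(\x^i_k)$, where $f_{i,k}$ is convex and $|f_{i,k}(\x)-\E f_i(\x+\beta_k\xi)|\leq C\beta_{2,k}$ for all $\x$.
\end{Lemma}
\begin{Proof}
The first claim follows from $\|\g^i_k\|\leq\hat D\|\xi^i_{2,k}\|^2$. Write $\xi^i_{2,k}=\varrho\omega$, where $\omega$ is uniform on the unit sphere and independent of $\varrho\geq0$. Then $\E\varrho^2=n$. If $U$ is uniform on the unit ball, the divergence theorem gives $\E[\psi(\x+r\omega)\omega]=\frac rn\nabla\E\psi(\x+rU)$ for Lipschitz $\psi$ \cite{Flaxman}. The subtracted term in \eqref{eq:oracle} has mean zero. Hence we may take
\[
f_{i,k}(\x)=\E\Big[\frac{\varrho^2}nf_i(\x+\beta_k\xi+\beta_{2,k}\varrho U)\Big]
\]
with $\xi,\varrho,U$ independent. This function has the stated properties.
\end{Proof}

Define
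\[
\xb_k=\frac1N\sum_i\x^i_k\in\X,\qquad\zb_k=\frac1N\sum_i(\x^i_k+\y^i_k),\qquad
R_k=\sum_i\big(\|\x^i_k-\xb_k\|+\|\y^i_k\|+\alpha_k\|\g^i_k\|\big).
\]

\begin{Lemma}\label{lem:consensus}
There is $\epsilon_0\in(0,1]$, depending only on $A_r$ and $A_c$, such that $\sum_k\E R_k^2\leq C$ for each fixed $\epsilon\in(0,\epsilon_0]$. In particular, $\x^i_k-\zb_k\to0$ and $\xb_k-\zb_k\to0$ a.s.
\end{Lemma}
\begin{Proof} See the Appendix. \end{Proof}

\begin{Proposition}\label{prop:step}
There are $\mathcal F_k$-measurable $Z_k\geq0$ with $\sum_k\E Z_k\leq C$ such that
\begin{equation}\label{eq:small}
\E_k\|\zb_{k+1}-\zb_k\|^2\leq Z_k,\qquad\E_k\|\zb_{k+1}-\xb_k\|^2\leq Z_k,
\end{equation}
and, for every $\mathcal F_k$-measurable $\w\in\X$,
\begin{align}
\langle\E_k\zb_{k+1}-\zb_k,\zb_k-\w\rangle&\leq-\alpha_k[F(\xb_k,\beta_k)-F(\w,\beta_k)]+Z_k,\label{eq:step}\\
\E_k\|\zb_{k+1}-\w\|^2&\leq\|\zb_k-\w\|^2-2\alpha_k[F(\xb_k,\beta_k)-F(\w,\beta_k)]+3Z_k.\label{eq:fejer}
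\end{align}
\end{Proposition}
\begin{Proof}
Put $\Delta^i_k=\x^i_{k+1}-\sum_j[A_r]_{ij}\x^j_k-\epsilon\y^i_k$. Since $A_c$ is column stochastic, $\zb_{k+1}-\zb_k=\frac1N\sum_i\Delta^i_k$. Since $\xb_k\in\X$, non-expansiveness in \eqref{eq:algx} gives $\|\x^i_{k+1}-\xb_k\|\leq R_k$. Hence $\|\Delta^i_k\|\leq CR_k$, and any two of the points $\x^i_k,\x^i_{k+1},\xb_k,\zb_k,\zb_{k+1}$ are within $CR_k$ of each other.

The projection inequality reads $\langle\Delta^i_k+\alpha_k\g^i_k,\x^i_{k+1}-\w\rangle\leq0$. Therefore
\[
\langle\Delta^i_k,\zb_k-\w\rangle\leq-\alpha_k\langle\g^i_k,\x^i_k-\w\rangle+CR_k^2.
\]
By Lemma~\ref{lem:mean} and convexity,
\[
\frac1N\sum_i\langle\E_k\g^i_k,\x^i_k-\w\rangle\geq F(\xb_k,\beta_k)-F(\w,\beta_k)-C\E_kR_k-C\beta_{2,k}.
\]
Thus \eqref{eq:small} and \eqref{eq:step} hold with $Z_k=C(\E_kR_k^2+\alpha_k^2+\alpha_k\beta_{2,k})$, whose expectations are summable by Lemma~\ref{lem:consensus}. Expanding the square gives \eqref{eq:fejer}.
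\end{Proof}

\begin{Lemma}\label{lem:RS}
(Robbins--Siegmund \cite{RS}) Let $u_k,v_k,w_k\geq0$ be $\mathcal F_k$-measurable, with $\E_ku_{k+1}\leq u_k-v_k+w_k$ and $\sum_kw_k<\infty$ a.s. Then, a.s., $u_k$ has a finite limit and $\sum_kv_k<\infty$.
\end{Lemma}

\begin{Lemma}\label{lem:attract}
Let $\mathcal C\subseteq\X$ be non-empty, closed and convex, and put $\Gamma_k=F(\xb_k,\beta_k)-F(\mathcal P_{\mathcal C}\zb_k,\beta_k)$.
\begin{enumerate}
\item Let $c_k\geq0$ satisfy $\sum_k\alpha_kc_k=\infty$. Suppose that, a.s., for each $r>0$ there is $\kappa>0$ such that $\Gamma_k\geq\kappa c_k$ for all large $k$ with $\dist(\zb_k,\mathcal C)\geq r$. Then $\dist(\zb_k,\mathcal C)\to0$ a.s.
\item If $\X^\star$ is bounded, or if $\{\zb_k\}$ is a.s. bounded, then $\dist(\zb_k,\X^\star)\to0$ a.s.
\end{enumerate}
\end{Lemma}
\begin{Proof}
For part (1), fix $r>0$ and let $W=(\dist(\cdot,\mathcal C)-r)_+^2$. This is the squared distance to a convex set, so $\nabla W$ is $2$-Lipschitz. Also $\nabla W(\zb_k)=2\theta_k(\zb_k-\mathcal P_{\mathcal C}\zb_k)$, where $\theta_k=(1-r/\dist(\zb_k,\mathcal C))_+\in[0,1]$. By \eqref{eq:small} and \eqref{eq:step},
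\[
\E_kW(\zb_{k+1})\leq W(\zb_k)-2\alpha_k\theta_k\Gamma_k+3Z_k.
\]
Almost surely, only finitely many of the terms $\theta_k\Gamma_k$ are negative. Lemma~\ref{lem:RS} shows that $W(\zb_k)$ converges and $\sum_k\alpha_k\theta_k(\Gamma_k)_+<\infty$. If the limit were positive, then for large $k$ the factor $\theta_k$ would be bounded away from zero and $\Gamma_k\geq\kappa c_k$, so the series would diverge. Hence $W(\zb_k)\to0$ a.s. Now let $r\to0$ along a sequence.

For part (2), take $\mathcal C=\X^\star$ and $c_k=1$. By \eqref{eq:F}, $\Gamma_k\geq F(\xb_k,0)-\hat D\sqrt n\beta_k$. The function $F(\cdot,0)$ has a positive lower bound on each bounded subset of $\{\x\in\X:\dist(\x,\X^\star)\geq r/2\}$. If $\X^\star$ is bounded, convexity gives such a bound on the whole set. Since $\xb_k-\zb_k\to0$ and $\beta_k\to0$, part (1) applies.
\end{Proof}

\begin{Lemma}\label{lem:opial}
Let $\p_0,\ldots,\p_d\in\X^\star$ have the same affine hull as $\X^\star$. Suppose there are random variables $U_k\geq0$ such that $\|\zb_k-\p_j\|^2+U_k$ has a finite limit a.s. for each $j$. Then the algorithm converges exactly.
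\end{Lemma}
\begin{Proof}
The sequence $\zb_k$ is a.s. bounded, so its cluster points lie in $\X^\star$ by Lemma~\ref{lem:attract}-(2). By subtraction, $\langle\zb_k,\p_j-\p_0\rangle$ converges for each $j$. The difference of two cluster points is therefore orthogonal to all the vectors $\p_j-\p_0$. It also lies in their span, so it is zero. Hence $\zb_k$ converges. The iterates $\x^i_k$ have the same limit by Lemma~\ref{lem:consensus}, and so do their weighted averages because $S_k\to\infty$.
\end{Proof}

The counterexamples give all agents the same cost. By the \emph{run on $h$} we mean the algorithm with $f_1=\cdots=f_N=h$.

\begin{Lemma}\label{lem:stable}
Fix a Lipschitz function $h$ and a time $t$. There is a constant $L(h,t)$ with the following property. If $h'-h$ is $\lambda$-Lipschitz and the runs on $h$ and $h'$ use the same random vectors, then the expected distance between their outputs $\xh^i_t$ is at most $L(h,t)\lambda$ for each $i$.
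\end{Lemma}
\begin{Proof}
If $h$ is $\hat D$-Lipschitz, the pseudo-gradients of $h$ at $\x$ and of $h'$ at $\x'$ differ by at most
$2\hat D\|\xi^i_{2,k}\|\,\|\x-\x'\|/\beta_{2,k}+\lambda\|\xi^i_{2,k}\|^2$.
The other operations in \eqref{eq:alg} are Lipschitz, and $\xi^i_{2,k}$ is independent of $\mathcal F_k$. The claim follows by induction on $k\leq t$.
\end{Proof}

\subsection{Main Results}\label{sub:main}
We first prove that \eqref{eq:new} is sufficient (Theorem~\ref{thm:upper}), then construct the counterexamples (Theorem~\ref{thm:lower}), and finally state the exact conditions (Corollary~\ref{cor:exact}).

\begin{Theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:graph}--\ref{as:par} hold. If $\sup_k\beta_kS_k<\infty$, then the algorithm converges exactly.
\end{Theorem}
\begin{Proof}
We (A) introduce an auxiliary average, (B) bound the change of its smoothed cost, and (C) combine this bound with Proposition~\ref{prop:step}. The average is used only in the analysis.

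(A) An average of iterates and radii:

Let $T_k=1+\sum_{\ell<k}\alpha_\ell$. By hypothesis, there is $M>0$ such that $\tau_k=M/T_k$ satisfies $\beta_k\leq\tau_{k+1}/2$ for all $k$. Put
\[
a_k=\frac{\beta_k}{\tau_k}\leq\frac12,\qquad
b_k=\frac{a_k}{1-a_k}=\frac{\beta_k}{\tau_k-\beta_k}\leq1,\qquad
\lambda_k=\frac{\tau_k-\tau_{k+1}}{\tau_k-\beta_k}\in(0,1).
\]
Let $\m_0=\xb_0$ and $\m_{k+1}=(1-\lambda_k)\m_k+\lambda_k\xb_k$. Then $\m_{k+1}\in\X$ is $\mathcal F_k$-measurable, and the choice of $\lambda_k$ gives
\begin{equation}\label{eq:pair}
(\m_{k+1},\tau_{k+1})=(1-\lambda_k)(\m_k,\tau_k)+\lambda_k(\xb_k,\beta_k).
\end{equation}
From $T_{k+1}(\tau_k-\tau_{k+1})=\alpha_k\tau_k$ we obtain
\begin{equation}\label{eq:weights}
T_{k+1}\lambda_k=\frac{\alpha_k}{1-a_k},\qquad T_{k+1}(1-\lambda_k)=T_k-\frac{\alpha_ka_k}{1-a_k}.
\end{equation}
Since $\beta_{k+1}\leq\beta_k$, we also have
\begin{equation}\label{eq:b}
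b_{k+1}(1-\lambda_k)\leq\frac{\beta_k}{\tau_{k+1}-\beta_k}\cdot\frac{\tau_{k+1}-\beta_k}{\tau_k-\beta_k}=b_k.
\end{equation}

(B) The smoothed cost of the average:

Let $H_k=T_kF(\m_k,\tau_k)\geq0$. Joint convexity, \eqref{eq:pair} and \eqref{eq:weights} yield
\[
H_{k+1}-H_k\leq\frac{\alpha_k}{1-a_k}\big[F(\xb_k,\beta_k)-a_kF(\m_k,\tau_k)\big].
\]
Fix $\p\in\X^\star$ and let $\w_k=(1-a_k)\p+a_k\m_k\in\X$. Then $(\w_k,\beta_k)=(1-a_k)(\p,0)+a_k(\m_k,\tau_k)$ and $F(\p,0)=0$. A second use of joint convexity gives $F(\w_k,\beta_k)\leq a_kF(\m_k,\tau_k)$. Hence
\begin{equation}\label{eq:H}
H_{k+1}-H_k\leq\frac{\alpha_k}{1-a_k}\big[F(\xb_k,\beta_k)-F(\w_k,\beta_k)\big].
\end{equation}

(C) The Lyapunov function:

Note that $(\zb_k-\w_k)/(1-a_k)=(\zb_k-\p)+b_k(\zb_k-\m_k)$. Apply \eqref{eq:step} with $\w=\w_k$, multiply by $2/(1-a_k)\leq4$, and insert \eqref{eq:H}. Completing the squares with \eqref{eq:small}, we get
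\[
\E_k\big[\|\zb_{k+1}-\p\|^2+b_k\|\zb_{k+1}-\m_k\|^2\big]+2H_{k+1}
\leq\|\zb_k-\p\|^2+b_k\|\zb_k-\m_k\|^2+2H_k+6Z_k.
\]
By convexity of the squared norm and \eqref{eq:b},
\[
b_{k+1}\|\zb_{k+1}-\m_{k+1}\|^2\leq b_k\|\zb_{k+1}-\m_k\|^2+\|\zb_{k+1}-\xb_k\|^2.
\]
With $U_k=b_k\|\zb_k-\m_k\|^2+2H_k\geq0$, it follows that
\[
\E_k\big[\|\zb_{k+1}-\p\|^2+U_{k+1}\big]\leq\|\zb_k-\p\|^2+U_k+7Z_k.
\]
By Lemma~\ref{lem:RS}, $\|\zb_k-\p\|^2+U_k$ has a finite limit a.s. Since $U_k$ does not depend on $\p$, Lemma~\ref{lem:opial} completes the proof.
\end{Proof}

We turn to the counterexamples. Let $n\geq2$, and let $\K\subseteq\X$ be a non-empty compact convex set with empty interior. Define
\[
\varphi(r)=\int_0^r\min\{u^2,1\}\,du,\qquad h_0(\x)=\varphi(\dist(\x,\K)).
\]
The function $h_0$ is convex and $1$-Lipschitz, and its zero set is $\K$. Its gradient is a bounded Lipschitz function of $\x-\mathcal P_\K\x$, and so is $\nu$-H\"older for every $\nu\in(0,1]$. Call a function \emph{admissible} if it is convex, Lipschitz, non-negative, and zero on a neighborhood of $\K$. The next lemma shows that an arbitrarily small admissible perturbation can steer the output to any point of $\K$.

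\begin{Lemma}\label{lem:steer}
Suppose that (a) $\sup_k\beta_kS_k=\infty$, or (b) $\sum_k\alpha_k\beta_k^{1+\nu}=\infty$ for a given $\nu\in(0,1]$. Let $h-h_0$ be admissible, $\p\in\K$, $\eta\in(0,1)$ and $t_0\geq0$. Then there are $t>t_0$ and an admissible $1$-Lipschitz function $q$ such that the run on $h+\eta q$ satisfies
\begin{equation}\label{eq:steer}
\E\min\{1,\|\xh^i_t-\p\|\}\leq\eta,\qquad i\in\mathcal V.
\end{equation}
In case (b), $q$ can be taken differentiable, with $\nabla q$ $\nu$-H\"older with constant $1$.
\end{Lemma}
\begin{Proof}
Choose orthonormal coordinates $\x=(\s,v)\in\R^{n-1}\times\R$ in which $\p=0$ and $\K\subseteq\{v=0\}$. Write $\xi=(\xi',\zeta)$ accordingly, and let $\rho=2+\operatorname{diam}\K$. Since $h-h_0$ is admissible, $\varphi(|v|)\leq h(\x)\leq C\|\x\|^3$. Therefore
\begin{equation}\label{eq:base}
\E h(\x+\beta\xi)\geq\varphi(|v|),\qquad\E h(\beta\xi)\leq C\beta^3.
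\end{equation}
In this proof, constants may depend on $h$ and $\eta$, but not on $t$ or $\delta$.

\emph{Case (a).} For $\delta\in(0,1]$, let
\[
q_\delta(\s,v)=\tfrac12\big(|v|+\delta\|\s\|/\rho-\delta\big)_+.
\]
This function is admissible and $1$-Lipschitz. Let $\beta\geq\delta$. Replacing $\|\s+\beta\xi'\|$ by $\|\s\|$ in $\E q_\delta(\x+\beta\xi)$ changes its value by at most $\sqrt n\beta^2/2$. The resulting expression is even and convex in $v$, and so is smallest at $v=0$. There, on the event $|\zeta|\geq1$, the argument of the positive part is non-negative for every $\s$. Hence
\begin{equation}\label{eq:tilt}
\E q_\delta(\x+\beta\xi)-\E q_\delta(\beta\xi)\geq\kappa\delta\|\s\|-\sqrt n\beta^2,\qquad\kappa=\frac{\mathbb P(|\zeta|\geq1)}{2\rho}>0.
\end{equation}

Take $t$ with $\beta_t\leq1$, set $\delta=\beta_t$, and consider the run on $h+\eta q_\delta$. Let $\Psi(\x)=\varphi(|v|)+\eta\kappa\|\s\|$. By \eqref{eq:base} and \eqref{eq:tilt},
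\[
F(\x,\beta_k)-F(0,\beta_k)\geq\beta_t\Psi(\x)-C\beta_k^2,\qquad k\leq t.
\]
The costs $h+\eta q_\delta$ have a common Lipschitz constant, so $\sum_k\E Z_k$ is bounded uniformly in $t$. Take expectations in \eqref{eq:fejer} with $\w=0$ and sum over $k\leq t$. For $\tilde\x_t=S_t^{-1}\sum_{k\leq t}\alpha_k\xb_k$, Jensen's inequality then gives
\begin{equation}\label{eq:average}
\E\Psi(\tilde\x_t)\leq\frac C{B_t}\Big(1+\sum_{k\leq t}\alpha_k\beta_k^2\Big),\qquad B_t=\beta_tS_t.
\end{equation}

Now let $t\to\infty$ through the record times, those with $B_t=\max_{k\leq t}B_k$. By (a), there are infinitely many, and $B_t\to\infty$ along them. At such a time, $\beta_k\leq B_t/S_k$ for all $k\leq t$. For any $\theta>0$, only finitely many $\beta_k$ exceed $\theta$, so
\[
\sum_{k\leq t}\alpha_k\beta_k^2\leq C_\theta+\int_0^\infty\min\{\theta,B_t/u\}^2\,du=C_\theta+2\theta B_t.
\]
Since $\theta$ is arbitrary, the right side of \eqref{eq:average} tends to zero. The function $\Psi$ is bounded away from zero outside each neighborhood of $0$, so $\tilde\x_t\to0$ in probability. Finally, $\E\|\xh^i_t-\tilde\x_t\|\leq S_t^{-1}\sum_k\alpha_k\E R_k\leq C/S_t$ by Lemma~\ref{lem:consensus}. Thus \eqref{eq:steer} holds for a large record time $t$, with $q=q_{\beta_t}$.

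\emph{Case (b).} For $\delta\in[0,1]$ and $\|\x\|<3\rho$, let
\[
Q_\delta(\s,v)=\frac{(|v|-\delta)_+^{1+\nu}}{(9\rho^2-\|\s\|^2)^\nu}.
\]
This function is convex, because $(u,\ell)\mapsto u^{1+\nu}\ell^{-\nu}$ is convex, increasing in $u\geq0$ and decreasing in $\ell>0$. To extend it to $\R^n$, take a smooth $\chi\geq0$ that equals $1$ for $\|\x\|\leq3\rho/2$ and $0$ for $\|\x\|\geq2\rho$. Let $\psi(\x)=\sqrt{1+(\|\x\|-\rho)_+^2}-1$, and put
\[
q_\delta=c\,(\chi Q_\delta+\Lambda\psi).
\]
The distributional Hessian of $\chi Q_\delta$ is $\chi\nabla^2Q_\delta\succeq0$ plus terms that are bounded uniformly in $\delta$ and supported in $3\rho/2\leq\|\x\|\leq2\rho$. The convex function $\psi$ has a uniformly positive definite Hessian on that annulus. Hence one large $\Lambda$ makes every $q_\delta$ convex. One small $c>0$ then makes every $q_\delta$ $1$-Lipschitz, with $\nabla q_\delta$ $\nu$-H\"older with constant $1$. Moreover, $q_\delta$ is admissible for $\delta>0$, and $\nabla q_\delta\to\nabla q_0$ uniformly as $\delta\to0$.

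Consider first the run on $h+\eta q_0$, and put $\mu=\E|\zeta|^{1+\nu}$. Since $q_0(\x)\leq\|\x\|^{1+\nu}$, dominated convergence and \eqref{eq:base} give, as $\beta\to0$,
\[
F(0,\beta)=\eta c\,(9\rho^2)^{-\nu}(\mu+o(1))\beta^{1+\nu}.
\]
Let $\|\x\|=r\in(0,1]$. If $|v|\geq r/2$, then $F(\x,\beta)\geq\varphi(r/2)$. Otherwise $\|\s\|\geq r/2$, and we restrict the expectation to the event $\Omega=\{\|\beta\xi\|\leq r/4\}$. This event is invariant under $\xi\mapsto-\xi$, so convexity gives $\E[|v+\beta\zeta|^{1+\nu};\Omega]\geq\beta^{1+\nu}\E[|\zeta|^{1+\nu};\Omega]$. Thus, uniformly over such $\x$,
\[
F(\x,\beta)\geq\eta c\,(9\rho^2-r^2/16)^{-\nu}(\mu-o(1))\beta^{1+\nu}.
\]
In both cases, $F(\x,\beta)-F(0,\beta)\geq\kappa_r\beta^{1+\nu}$ for some $\kappa_r>0$ and all small $\beta$. By convexity, the inequality extends to all $\|\x\|\geq r$.

Since $\xb_k-\zb_k\to0$, Lemma~\ref{lem:attract}-(1) applies with $\mathcal C=\{0\}$ and $c_k=\beta_k^{1+\nu}$. It gives $\zb_k\to0$, and hence $\xh^i_k\to0$, a.s. Choose $t>t_0$ for which the left side of \eqref{eq:steer} is at most $\eta/2$ for all $i$. By Lemma~\ref{lem:stable}, \eqref{eq:steer} holds at this time for $q=q_\delta$ with $\delta>0$ small enough.
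\end{Proof}

\begin{Theorem}\label{thm:lower}
Suppose Assumptions~\ref{as:graph}, \ref{as:random} and \ref{as:par} hold and $n\geq2$. Fix $\X$, the initial values, and a non-empty compact convex set $\K\subseteq\X$ with empty interior.
\begin{enumerate}
\item If $\sup_k\beta_kS_k=\infty$, there is a convex $2$-Lipschitz function $h$, whose set of minimizers is $\K$, such that the run on $h$ has the following property. Almost surely, for every $i\in\mathcal V$, $\dist(\xh^i_k,\K)\to0$ and the set of cluster points of $\{\xh^i_k\}$ is all of $\K$.
\item If $\sum_k\alpha_k\beta_k^{1+\nu}=\infty$ for a given $\nu\in(0,1]$, the same holds with a differentiable $h$ whose gradient is $\nu$-H\"older on $\R^n$.
\end{enumerate}
In both cases, if $\K$ is not a single point, then a.s. neither $\xh^i_k$ nor $\x^i_k$ converges.
\end{Theorem}
\begin{Proof}
Let $\p_1,\p_2,\ldots$ list each point of a countable dense subset of $\K$ infinitely often. Start with $h_0$, $t_0=0$ and $\eta_1=1/2$. At stage $j\geq1$, apply Lemma~\ref{lem:steer} to $h_{j-1},\p_j,\eta_j,t_{j-1}$ to obtain $q_j$ and $t_j$. Put $h_j=h_{j-1}+\eta_jq_j$, so that $h_j-h_0$ is again admissible. Then choose
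\[
0<\eta_{j+1}\leq\frac{\eta_j}{2\max\{1,L(h_j,t_j)\}}.
\]
The series $h=h_0+\sum_j\eta_jq_j$ converges locally uniformly. Its sum is convex, non-negative and $2$-Lipschitz, with zero set $\K$. In case (2), the series of gradients converges uniformly, and $\nabla h$ is $\nu$-H\"older.

The difference $h-h_j$ is $2\eta_{j+1}$-Lipschitz. By Lemma~\ref{lem:stable} and \eqref{eq:steer}, the run on $h$ satisfies
\[
\E\min\{1,\|\xh^i_{t_j}-\p_j\|\}\leq2\eta_j.
\]
The right side is summable, so $\xh^i_{t_j}-\p_j\to0$ a.s. Since the set of cluster points is closed, it contains $\K$. Conversely, Lemmas~\ref{lem:consensus} and \ref{lem:attract}-(2) give $\dist(\x^i_k,\K)\to0$, and convexity gives $\dist(\xh^i_k,\K)\to0$. The last assertion follows because convergence of $\x^i_k$ would imply convergence of $\xh^i_k$.
\end{Proof}

\begin{Corollary}\label{cor:exact}
Fix $n\geq2$, and a network, perturbation laws and parameters satisfying Assumptions~\ref{as:graph}, \ref{as:random} and \ref{as:par}.
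\begin{enumerate}
\item The algorithm converges exactly on every problem \eqref{eq:problem} satisfying Assumption~\ref{as:cost} if and only if $\sup_k\beta_kS_k<\infty$.
\item Let $\nu\in(0,1]$. It converges exactly on every such problem with $\nabla f$ $\nu$-H\"older on $\R^n$ if and only if $\sum_k\alpha_k\beta_k^{1+\nu}<\infty$.
\end{enumerate}
\end{Corollary}
\begin{Proof}
Necessity follows from Theorem~\ref{thm:lower} with $\X=\R^n$ and $\K$ a segment. Sufficiency in part (1) is Theorem~\ref{thm:upper}. In part (2), $\E\xi=0$ implies $F(\p,\beta)=O(\beta^{1+\nu})$ for $\p\in\X^\star$. Hence $\sum_k\alpha_kF(\p,\beta_k)<\infty$. By \eqref{eq:fejer} and Lemma~\ref{lem:RS}, $\|\zb_k-\p\|^2$ converges a.s., and Lemma~\ref{lem:opial} applies with $U_k=0$.
\end{Proof}

\begin{Remark}
In the Gaussian case, Lemma~\ref{lem:mean} holds with no error term if the radius is redefined as $\beta_k=(\beta_{1,k}^2+\beta_{2,k}^2)^{1/2}$. Provided this sequence decreases to zero, all the proofs apply without the condition $\sum_k\alpha_k\beta_{2,k}<\infty$, and $\beta_{1,k}=0$ is allowed. Taking also $N=1$ and $\y^1_0=0$ shows that Corollary~\ref{cor:exact} holds for the projected Gaussian forward-difference method of Nesterov and Spokoiny \cite{Nesterov}.
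\end{Remark}

\section{Illustrative Examples}\label{sec:examples}
The conditions above concern the infinite tail of a schedule, so we illustrate them analytically rather than by simulation. Assumptions~\ref{as:graph}--\ref{as:par} remain in force.

\subsection{Influence of the Schedule}
For $n\geq2$, $1/2<a<1$ and $b>0$, Corollary~\ref{cor:exact} gives the last two columns of the following table.
\begin{center}
\begin{tabular}{ll|ccc}
$\alpha_k$&$\beta_k$&condition \eqref{eq:old}&exact, Lipschitz costs&exact, $\nu$-H\"older gradient\\\hline
$(k+1)^{-a}$&$(k+1)^{-b}$&$b>1-a$&$b\geq1-a$&$b>(1-a)/(1+\nu)$\\
$(k+1)^{-1}$&$(\ln(k+2))^{-b}$&$b>1$&$b\geq1$&$b>1/(1+\nu)$
\end{tabular}
\end{center}
For Lipschitz costs, the critical radius may be multiplied by any constant, but by no unbounded factor.

\subsection{Comparison with Arbitrary Subgradient Errors}
Theorem~\ref{thm:upper} cannot be derived from the size of the smoothing error alone. For $f=\dist(\cdot,[-1,1])$ on $\R$ and $\beta_k\leq1$, both numbers $\pm\beta_k/2$ are $\beta_k$-subgradients at every point of $[-1,1]$. Whenever $\sum_k\alpha_k\beta_k=\infty$, suitable signs move an approximate subgradient iteration between $-1/2$ and $1/2$ forever.

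Smoothing errors are more constrained. Suppose $\p$, $\p'$ and $2\p'-\p$ are minimizers, and let $\phi(\beta)=F(\p,\beta)/\beta$. Joint convexity gives $F(\p',\beta)\leq\frac12F(\p,2\beta)$, that is,
\[
F(\p',\beta)-F(\p,\beta)\leq\beta\,[\phi(2\beta)-\phi(\beta)].
\]
Since $\phi$ is non-decreasing and bounded, the brackets are summable over the radii $\beta=2^{-j}$. A fixed cost therefore cannot favor $\p$ over $\p'$ by a fixed multiple of $\beta$ at every scale. This is the intuition behind \eqref{eq:new}, which bounds the sum of $\alpha_k\beta_k$ over each dyadic range of radii separately.

\subsection{Influence of the Solution Set}
Non-convergence depends on the shape of $\X^\star$. If $\X^\star$ is a single point, Lemma~\ref{lem:attract}-(2) gives exact convergence with no condition on the speed of $\beta_k$. If $\p$ is an interior point of $\X^\star$, then $F(\p,\beta)=0$ for small $\beta$ when $\xi$ is bounded, and $F(\p,\beta)=O(\beta^m)$ for every $m$ when $\xi$ is Gaussian. Apply the argument of Corollary~\ref{cor:exact}-(2) to $n+1$ affinely independent interior points. It gives exact convergence for every schedule in the bounded case, and whenever $\sum_k\alpha_k\beta_k^m<\infty$ for some $m$ in the Gaussian case. For $n=1$, every solution set is a point or has an interior, so the restriction $n\geq2$ in Corollary~\ref{cor:exact} is needed.

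\section{Conclusions}\label{sec:conclusion}
Under the stated assumptions and for $n\geq2$, the projected pseudo-gradient method converges to a minimizer on all Lipschitz convex problems exactly when the smoothing radius is $O(1/S_k)$. The summability condition of \cite{PangHu} can be relaxed to this bound and no further, even for identical unconstrained costs and even after averaging. For H\"older gradients, the exact condition is a summability condition. The proof of Theorem~\ref{thm:upper} uses a single non-increasing radius shared by all agents. Radii that oscillate or differ between agents are not covered.

\section*{APPENDIX}
\subsection*{Proof of Lemma~\ref{lem:consensus}}
Let $\epsilon\leq1$. Here $C$, $C'$ and $c$ denote positive constants depending only on $A_r$ and $A_c$. Put $v^i_k=\sum_j[A_r]_{ij}\x^j_k\in\X$ and
\[
u^i_k=\mathcal P_\X[v^i_k+\epsilon\y^i_k]-v^i_k,\qquad w^i_k=\epsilon\y^i_k-u^i_k,\qquad e^i_k=\x^i_{k+1}-v^i_k-u^i_k.
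\]
Non-expansiveness gives $\|e^i_k\|\leq\alpha_k\|\g^i_k\|$, and the projection inequality gives $\langle u^i_k,w^i_k\rangle\geq0$. Consequently,
\begin{equation}\label{eq:sector}
\|u^i_k\|,\|w^i_k\|\leq\epsilon\|\y^i_k\|,\qquad
\langle\y^i_k,u^i_k\rangle,\langle\y^i_k,w^i_k\rangle\geq0,\qquad
\langle\y^i_k,u^i_k+w^i_k\rangle=\epsilon\|\y^i_k\|^2.
\end{equation}

Stack the agents' vectors as the rows of matrices $x_k,y_k,u_k,e_k$, with the Frobenius norm. Let $\pi$ and $\varpi$ be the positive probability vectors with $\pi^\top A_r=\pi^\top$ and $A_c\varpi=\varpi$. The deviations $\tilde x_k=(I-\one\pi^\top)x_k$ and $\tilde y_k=(I-\varpi\one^\top)y_k$ satisfy
\begin{align*}
\tilde x_{k+1}&=(A_r-\one\pi^\top)\tilde x_k+(I-\one\pi^\top)(u_k+e_k),\\
\tilde y_{k+1}&=(A_c-\varpi\one^\top)\tilde y_k+(I-\varpi\one^\top)[(I-A_r)\tilde x_k-\epsilon y_k].
\end{align*}
Both iteration matrices have spectral radius below $1$ by the Perron--Frobenius theorem. Fix $t$ and set
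\[
Y^2=\sum_{k\leq t}\|y_k\|^2,\qquad J^2=\|x_0\|^2+\|y_0\|^2+\sum_{k\leq t}\|e_k\|^2.
\]
Young's convolution inequality and \eqref{eq:sector} give
\begin{equation}\label{eq:dev}
\sum_{k\leq t}\big(\|\tilde x_k\|^2+\|\tilde y_k\|^2\big)\leq C(\epsilon Y+J)^2.
\end{equation}

Next, $\sigma_k=\sum_i(\x^i_k+\y^i_k-N\pi_i\x^i_k)$ satisfies
\[
\sigma_{k+1}-\sigma_k=-\sum_i(N\pi_iu^i_k+w^i_k)+\sum_i(1-N\pi_i)e^i_k.
\]
Since $\sigma_k^\top=\one^\top(y_k+\tilde x_k)$, we have $\|\sigma_k-\y^i_k/\varpi_i\|\leq C(\|\tilde x_k\|+\|\tilde y_k\|)$ for each $i$. By \eqref{eq:sector},
\[
\Big\langle\sigma_k,\sum_i(N\pi_iu^i_k+w^i_k)\Big\rangle\geq c\epsilon\|y_k\|^2-C\epsilon\|y_k\|\big(\|\tilde x_k\|+\|\tilde y_k\|\big),
\]
with $c=\min_i\min\{N\pi_i,1\}/\varpi_i$. Sum $\|\sigma_{k+1}\|^2-\|\sigma_k\|^2$ over $k\leq t$, and use \eqref{eq:dev} and the Cauchy--Schwarz inequality. This yields
\[
0\leq\|\sigma_{t+1}\|^2\leq-2c\epsilon Y^2+C'(\epsilon^2Y^2+YJ+J^2).
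\]
Let $\epsilon_0=\min\{1,c/C'\}$. For $\epsilon\leq\epsilon_0$, we obtain $c\epsilon Y^2\leq C'(YJ+J^2)$, and hence $Y\leq CJ/\epsilon$. Together with \eqref{eq:dev}, this shows that
\[
\sum_{k\leq t}R_k^2\leq\frac C{\epsilon^2}\Big(\|x_0\|^2+\|y_0\|^2+\sum_{k\leq t}\alpha_k^2\sum_i\|\g^i_k\|^2\Big).
\]
Take expectations, apply Lemma~\ref{lem:mean}, and let $t\to\infty$. \hfill$\blacksquare$

\end{document}
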